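# Estimation of the Receiver Operating Characteristic Curve of a Nearly Perfect Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagnostic test is evaluated on $m$ healthy and $n$ diseased subjects. In the binormal model, an unknown increasing transformation makes the two score distributions $\mathcal N(0,1)$ and $\mathcal N(\mu,\sigma^2)$. We ask how well this model can be estimated when $\mu\to\infty$ with $n$, while $n/m$ and $\sigma$ tend to positive limits. The role of the sample size passes to $N$, the smallest expected number of subjects misclassified by a cutoff. If $N\to\infty$, the semiparametric bound has a closed form: the best asymptotic covariance matrix for $(\log N,\log\sigma)$ is $N^{-1}\operatorname{diag}(\kappa,1/\kappa)$, where $\kappa=\pi\gamma(1-\gamma)/\sin\pi\gamma$ and $\gamma=1/(1+\sigma)$. An explicit rank estimator attains it. If $N$ has a finite positive limit, the ranks converge to a random integer partition. These results extend, with the same constants, to a class of symmetric log-concave distributions that includes the logistic. In the binormal model, with $\sigma$ ranging over a compact interval and $N$ fixed within a factor of two, uniformly consistent estimation of $\sigma$, of the whole ROC curve and of $\log(1-\mathrm{AUC})$ is possible if and only if $N$, $N/\log n$ and $N/(\log n)^2$, respectively, tend to infinity.

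*Key words and phrases.* Binormal model, information bound, ordinal dominance curve, ranks, separation, transformation model.

## 1. Introduction

Let $X$ and $Y$ be the scores that a test gives to a healthy and a diseased subject, with distribution functions $F$ and $G$. A cutoff $w$ yields a false positive with probability $1-F(w)$ and a false negative with probability $G(w)$. This trade-off is recorded by the ordinal dominance curve (ODC) $FG^{-1}(t)$, or by its reflection, the receiver operating characteristic (ROC) curve $1-GF^{-1}(1-t)$. Both have area $\mathrm{AUC}=P(X<Y)$. The data are independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, with empirical distribution functions $F_m$ and $G_n$.

We work in the transformation model

$$F(w)=\Psi(H(w)),\qquad G(w)=\Psi\Big(\frac{H(w)-\mu}{\sigma}\Big).\tag{1}$$

Here $\Psi$ is a known distribution function, $H$ is an unknown increasing homeomorphism of $\mathbb R$, and $\theta=(\mu,\sigma)$ is to be estimated. The ODC is $\Psi(\mu+\sigma\Psi^{-1}(t))$. The binormal model is the case $\Psi=\Phi$.

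Dorfman and Alf (1969) fitted the binormal model to grouped data by maximum likelihood. Hsieh and Turnbull (1996) fitted a line to the probit plot of the empirical ODC by generalized least squares (GLS). Cai and Moskowitz (2004) obtained efficient estimates for continuous data by profile likelihood. The efficiency of rank methods in transformation models is studied by Bickel and Ritov (1997) and Hoff and Basu (2026). In this theory the parameter is fixed as the samples grow, and the information is in general given only implicitly, through a Sturm–Liouville equation [Bickel, Klaassen, Ritov and Wellner (1993), Section 4.7].

The simulations of Hsieh and Turnbull point to a different regime. With $m=n=100$ and $(\mu,\sigma)=(2,1)$, their fixed-grid estimators have mean square errors above 20. An adaptive grid helps greatly, but they leave its choice open. The better the test, the less the samples overlap, and the less the ranks say about $\theta$. This raises a question: *how accurate can a test be before its accuracy can no longer be estimated, and what is the best precision up to that point?*

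Some neighboring problems have been studied. Obuchowski and Lieber (2002) give confidence bounds for completely separated samples. Li and Yu (2026) study an ROC curve at shrinking exceedance probabilities. A loss of effective sample size under a strong signal is known in parametric binary regression [Kuchelmeister and van de Geer (2024)]. We know of no efficiency theory for (1) under growing separation.

The answer depends on

$$\nu(\theta)=\inf_w\{m(1-F(w))+nG(w)\}=\inf_y\{m\bar\Psi(\mu+\sigma y)+n\Psi(y)\},\tag{2}$$

where $\bar\Psi=1-\Psi$. We write $N$ for the true value of $\nu$. For a class of $\Psi$ that includes the normal and the logistic, we let $\mu\to\infty$ with comparable sample sizes and $\sigma$ bounded away from $0$ and $\infty$. We find the exact local minimax risk whenever $N\to\infty$, and an explicit estimator that attains it.

To illustrate, take the binormal model with $\sigma$ fixed and $\mu=\varrho\sqrt{2\log n}$. Then $N=n^{1-\varrho^2/(1+\sigma)^2+o(1)}$. Our estimator is efficient for all $0<\varrho<1+\sigma$, whereas the following failures occur.

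| Procedure | Failure | Range |
|---|---|---|
| GLS on a fixed grid | undefined | $\varrho>1$ |
| Empirical ODC | maximal error tends to 1 | $\varrho>\sigma$ |
| Mann–Whitney estimate of $P(X>Y)$ | relative error tends to 1 | $\varrho>(1+\sigma^2)/\max(1,\sigma)$ |
| Any estimator of $\sigma$ | not uniformly consistent | $\varrho>1+\sigma$ |

Section 2 describes the empirical ODC near the corner of the unit square. Section 3 constructs the estimator. Section 4 proves the matching lower bound and the consistency thresholds.

## 2. The corner of the empirical ODC curve and estimation of $P(X>Y)$

Throughout, $\Psi$ has density $\psi=e^{-V}$, where $V$ is even, convex and continuously differentiable, and $V'$ is regularly varying at infinity with index $\beta\ge0$. The normal has $\beta=1$ and the logistic has $\beta=0$. We consider sequences $\theta_n=(\mu_n,\sigma_n)$ with

$$n/m\to\lambda\in(0,\infty),\qquad \mu_n\to\infty,\qquad \sigma_n\to\sigma\in(0,\infty).\tag{A}$$

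Put $N=\nu(\theta_n)$, $\gamma=1/(1+\sigma)$ and $D=\sigma(1+\sigma)$. The letter $C$ denotes constants independent of $n$ and $x$. Sections 2 and 3 concern rank statistics, so there we may take $H$ to be the identity.

Let $r=\psi/\bar\Psi$. As $w\to\infty$,

$$r(w)\sim V'(w),\qquad -\log\bar\Psi(w)\sim V(w)\sim\frac{wV'(w)}{1+\beta}.\tag{3}$$

Indeed, $V'(w)/r(w)=\int_0^\infty\exp\{V(w)-V(w+x/V'(w))\}\,dx$. The integrand is at most $e^{-x}$ by convexity and tends to $e^{-x}$ by regular variation. The rest follows from Karamata's theorem [Bingham, Goldie and Teugels (1987), Section 1.5].

At $y=-\mu_n/(1+\sigma_n)$ the last expression in braces in (2) is $o(n)$, while its limits at $\pm\infty$ are $n$ and $m$. Hence, for large $n$, it has a minimizer $y=-z$. Put

$$c=\mu_n-\sigma_nz,\qquad h=V'(z).$$

Thus $c$ is a best cutoff, and $h=z$ in the binormal model. We give the score $w=c+\sigma_nx/h$ the *coordinate* $x$. The expected numbers of false positives and false negatives at coordinate $x$ are

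$$u_n(x)=m\bar\Psi(c+\sigma_nx/h),\qquad v_n(x)=n\Psi(-z+x/h).$$

We also introduce local parameters $s=(s_1,s_2)$ through

$$\theta_n(s)=(\mu_n+zs_2+s_1/h,\ \sigma_n+s_2).$$

**Lemma 2.1.** *Assume (A).*

(i) *We have $N=o(n)$, $c\sim z\sim\gamma\mu_n$ and $\log(n/N)\sim V(z)\asymp zh$.*

(ii) *Locally uniformly,*

$$u_n(x)/N\to u(x)=\gamma e^{-\sigma x},\qquad v_n(x)/N\to v(x)=(1-\gamma)e^x.$$

*If $\ell_n=o(\log(n/N))$, then $(\log u_n)'\to-\sigma$ and $(\log v_n)'\to1$ uniformly on $|x|\le\ell_n$.*

(iii) *As $n\to\infty$ and $s\to0$ jointly, $\log\{\nu(\theta_n(s))/N\}=-\gamma s_1+o(|s|)$.*

**Proof.** We have seen that $N=o(n)$, so $c,z\to\infty$. Stationarity gives $m\sigma_n\psi(c)=n\psi(z)$. Hence $V(c)-V(z)=O(1)$ and $c\sim z$. Moreover $v_n(0)/u_n(0)=\sigma_nr(c)/r(z)\to\sigma$. Since $u_n(0)+v_n(0)=N$, this gives the limits in (ii) at $x=0$. Part (i) now follows from (3). Next,

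$$(\log u_n)'(x)=-\sigma_nr(c+\sigma_nx/h)/h,\qquad(\log v_n)'(x)=r(z-x/h)/h.$$

Both arguments of $r$ are $z(1+o(1))$ when $|x|\le\ell_n$, which proves (ii).

For (iii), $\nu(\theta_n(s))$ is the infimum of

$$Q_s(x)=u_n\{x+(s_1+s_2x)/\sigma_n\}+v_n(x).$$

The two terms are monotone, and $Q_s/N\to u+v$ locally uniformly. The limit has its unique minimum at $0$, so $Q_s$ has a minimizer $x_n\to0$. By (ii), at both $x=0$ and $x=x_n$,

$$Q_s(x)-Q_0(x)=-\{\gamma+o(1)\}N(s_1+s_2x).$$

Now use $Q_s(x_n)\le Q_s(0)$ and $Q_0(x_n)\ge Q_0(0)=N$. □

Let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered diseased scores. Put $K_j=\#\{i:X_i>Y_{(j)}\}$, with $K_j=0$ for $j>n$. Then $F_mG_n^{-1}(j/n)=1-K_j/m$, so the empirical ODC is equivalent to the integer partition $K=(K_1\ge K_2\ge\cdots)$.

For a partition $k$ with $l$ positive parts, put $i_0=k_1+1$ and $j_0=l+1$. Consider the lattice path from $(i_0,0)$ to $(0,j_0)$ that moves left or up and takes its $j$th upward step at abscissa $k_j$. Let $\mathcal P(k)$ be its set of vertices, with the two endpoints omitted.

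**Theorem 2.2.** *Assume (A) and $N\to N_0\in(0,\infty)$. Put $\tau=\gamma(1-\gamma)^\sigma N_0^{1+\sigma}$. Then $K$ converges in total variation to the partition*

$$K_j^*=\#\{i:S_i(S_j')^\sigma<\tau\},$$

*where $(S_i)$ and $(S'_j)$ are the arrival times of two independent unit Poisson processes. For $t>0$,*

$$\int_0^\infty P_\tau(K^*=k)\,\tau^{t-1}d\tau=\frac{\sigma^{i_0}\,\Gamma(i_0+t)\,\Gamma(j_0+\sigma t)}{\prod_{(i,j)\in\mathcal P(k)}(\sigma i+j+\sigma t)}.\tag{4}$$

**Proof.** Apply Lemma 2.1(ii) and the Poisson limit theorem, and shift the coordinate by $\log\{(1-\gamma)N_0\}$. The coordinates of the largest $X$'s and the smallest $Y$'s then converge jointly to

$$\xi_i=\sigma^{-1}\log(\tau/S_i),\qquad\eta_j=\log S_j'.$$

The event $K=k$ says that the $i_0$ largest $X$'s and the $j_0$ smallest $Y$'s interlace as the path prescribes. The limit has no ties, so $P(K=k)\to P_\tau(K^*=k)$. Since $K^*$ is a finite partition almost surely, Scheffé's lemma gives convergence in total variation.

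On the event $K^*=k$, the vertices $(i,j)\in\mathcal P(k)$ index the gaps $d_{ij}$ between consecutive points among $\xi_1,\dots,\xi_{i_0},\eta_1,\dots,\eta_{j_0}$. The gap $d_{ij}$ has $i$ of the $\xi$'s above it and $j$ of the $\eta$'s below it. With $S=S_{i_0}$ and $S'=S'_{j_0}$, the joint density of these points is

$$\sigma^{i_0}S^{i_0}(S')^{j_0}e^{-S-S'}\prod e^{-(\sigma i+j)d_{ij}},$$

and $\tau=S(S')^\sigma\exp(-\sigma\sum d_{ij})$. For fixed gaps, the map $(\log\tau,\xi_{i_0})\mapsto(\log S,\log S')$ has Jacobian 1. Multiplying by $\tau^t$ and integrating gives (4). □

Formula (4) is an analogue of the product formula of Savage (1956) for ranks under Lehmann alternatives. When $\sigma=1$, the limiting probability of complete separation is $P(S_1S_1'>N_0^2/4)=N_0\mathsf K_1(N_0)$, where $\mathsf K_1$ is the modified Bessel function.

When $N\to\infty$, the corner has a Gaussian limit. The transformed empirical ODC consists of the points

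$$a_j=\Psi^{-1}(j/n),\qquad b_j=\Psi^{-1}(1-K_j/m).$$

With $j(x)=\lceil Nv(x)\rceil$, define the residual process

$$Z_n(x)=h\sqrt N\,\{b_{j(x)}-\mu_n-\sigma_na_{j(x)}\}.$$

For independent two-sided Brownian motions $W_1$ and $W_2$, put

$$Z(x)=\sqrt D\Big\{\int_{-\infty}^xe^{\sigma y/2}\,dW_1(y)+\int_x^\infty e^{-y/2}\,dW_2(y)\Big\}.\tag{5}$$

Finally, let $\tilde N$ be the smallest number of the $m+n$ subjects misclassified by any cutoff.

**Theorem 2.3.** *Assume (A) and $N\to\infty$. Let $\ell_n\to\infty$ with $\ell_n=o(\log\min(N,n/N))$.*

(i) *$Z_n\Rightarrow Z$ in the uniform norm on every compact interval.*

(ii) *For every $\eta>0$, uniformly in $|x|\le\ell_n$,*

$$|Z_n(x)|\le O_p(1)\,e^{\eta|x|}(e^{\sigma x/2}+e^{-x/2}),\qquad h(a_{j(x)}+z)=x+o(1)(1+|x|).$$

(iii) *$\sqrt N(\tilde N/N-1)\Rightarrow\mathcal N(0,1)$.*

**Proof.** Let $\hat u_n(x)$ and $\hat v_n(x)$ be the observed numbers of false positives and false negatives at coordinate $x$. Put

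$$\alpha_n=\sqrt N(\hat u_n/u_n-1),\qquad\alpha_n^*=\sqrt N(\hat v_n/v_n-1).$$

We use the limit theorem for the tail empirical process [Resnick (2007), Theorem 9.1]. It says that if $k\to\infty$ and $k/n\to0$, then the number of $n$ independent uniform variables below $ky/n$, centered and divided by $\sqrt k$, converges to a Brownian motion in $y$. By Lemma 2.1(ii), on compact intervals,

$$(\alpha_n,\alpha_n^*)\Rightarrow\big(B_1(u)/u,\ B_2(v)/v\big),\tag{6}$$

with independent Brownian motions $B_1,B_2$.

The process $\alpha_n$ is a martingale in $x$ with variance at most $N/u_n(x)$. For integers $|k|\le2\ell_n+1$, Lemma 2.1(ii) gives $N/u_n(k)\le Ce^{\sigma k+\eta|k|}$. Doob's inequality therefore yields

$$P\Big\{\sup_{x\le k}|\alpha_n(x)|>Ae^{\sigma k/2+\eta|k|}\Big\}\le CA^{-2}e^{-\eta|k|}.$$

Sum over $k$, and treat the reverse martingale $\alpha_n^*$ in the same way. Uniformly in $|x|\le2\ell_n$, we obtain

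$$|\alpha_n(x)|\le O_p(1)e^{\sigma x/2+\eta|x|},\qquad|\alpha_n^*(x)|\le O_p(1)e^{-x/2+\eta|x|}.\tag{7}$$

Because $\ell_n=o(\log N)$, both $\hat u_n/u_n$ and $\hat v_n/v_n$ tend to 1 uniformly on this range, in probability. Let $\xi=\xi(x)$ be the coordinate of $Y_{(j(x))}$. Then $\hat v_n(\xi)=j(x)$ and $\hat u_n(\xi)=K_{j(x)}$. Monotonicity of $\hat v_n$ and Lemma 2.1(ii) give $\xi=x+o_p(1)(1+|x|)$ uniformly in $|x|\le\ell_n$.

By (3), the derivative of $\Psi^{-1}(p)$ with respect to $\log p$ is $\{1+o(1)\}/h$, uniformly for $\log p=\log(N/n)+O(\ell_n)$. Since $\log\{j(x)/v_n(0)\}=x+o(1)$, this proves the second assertion in (ii). Also, the model gives the exact identity

$$-\Psi^{-1}(u_n(\xi)/m)=\mu_n+\sigma_n\Psi^{-1}(v_n(\xi)/n).$$

Subtracting it and using the mean value theorem, we get, uniformly in $|x|\le\ell_n$,

$$Z_n(x)=-\{1+o_p(1)\}\alpha_n(\xi)-\{\sigma+o_p(1)\}\alpha_n^*(\xi).$$

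The first assertion in (ii) follows from (7), since $\eta$ is arbitrary. By (6), $Z_n$ converges to a centered Gaussian process whose covariance at $x\le x'$ is

$$1/u(x)+\sigma^2/v(x')=D(e^{\sigma x}/\sigma+e^{-x'}).$$

This is the covariance of (5), which proves (i).

As in Lemma 2.1(iii), a minimizer $\hat x$ of $\hat u_n+\hat v_n$ tends to $0$ in probability. Put $\omega_n=N^{-1/2}(\hat u_n+\hat v_n-u_n-v_n)$. Since $u_n+v_n\ge N$, with equality at $0$,

$$\omega_n(\hat x)\le N^{-1/2}(\tilde N-N)\le\omega_n(0).$$

By (6), $\omega_n$ has a continuous Gaussian limit with variance 1 at $0$. This proves (iii). □

The usual estimators need observations from outside the corner, and so can fail while $N$ is still large. Let $M_{m,n}=1-\sum_jK_j/(mn)$ be the Mann–Whitney statistic.

**Theorem 2.4.** *Assume (A) and $\Psi=\Phi$, and put $B=\sqrt{2\log n}$.*

(i) *If $\mu_n-B\to\infty$, then $P\{F_mG_n^{-1}(t)=1\}\to1$ for each fixed $t\in(0,1)$.*

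(ii) *If $\mu_n-\sigma_nB\to\infty$, then $\sup_{0<t<1}|F_mG_n^{-1}(t)-FG^{-1}(t)|\to1$ in probability.*

(iii) *If $\mu_n-B(1+\sigma_n^2)/\max(1,\sigma_n)\to\infty$, then $(1-M_{m,n})/P(X>Y)\to0$ in probability.*

**Proof.** Write $Y=\mu_n+\sigma_nY'$. With probability tending to 1, all $X_i\le B$ and all $Y_j'\ge-B$. Since $G_n^{-1}(t)=\mu_n+O_p(1)$, part (i) follows. Under the condition in (ii), $F_m(Y_{(1)})\to1$ in probability, whereas $FG^{-1}(0+)=0$. This proves (ii).

For (iii), the event $X>Y$ says that the standard normal variable $(X-\sigma_nY')/\sqrt{1+\sigma_n^2}$ exceeds $\mu_n/\sqrt{1+\sigma_n^2}$. Conditionally on this event, the overshoot and the orthogonal component are bounded in probability. Hence, conditionally,

$$(X,Y')=\frac{\mu_n}{1+\sigma_n^2}(1,-\sigma_n)+O_p(1).$$

It follows that $P(X\le B,\ Y'\ge-B\mid X>Y)\to0$. With probability tending to 1, $1-M_{m,n}$ equals the average of the indicators of $\{X_i>Y_j,\ X_i\le B,\ Y_j'\ge-B\}$. This average has mean $o(P(X>Y))$, and Markov's inequality completes the proof. □

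The mechanism in (iii) is familiar from sums of random exponentials [Ben Arous, Bogachev and Molchanov (2005)]: the mean is carried by values that the sample does not reach.

## 3. Generalized least squares at the corner

### 3.1. The weights

We keep the idea of Hsieh and Turnbull (1996) of fitting a line to the points $(a_j,b_j)$. For the error process (5), the GLS weights can be written down explicitly. Put

$$\chi(x)=\frac1{e^{\sigma x}+e^{-x}},\qquad L(x)=\frac1{1+e^{-(1+\sigma)x}},\qquad J=\int\chi=\frac{\pi\gamma}{\sin\pi\gamma}.$$

Integrals without limits are over $\mathbb R$. The value of $J$ follows on substituting $y=e^{(1+\sigma)x}$ in Euler's beta integral. Direct calculation gives

$$Le^{-\sigma x}=(1-L)e^x=\chi(x),\qquad(1-L)e^{\sigma x}=Le^{-x}=\chi(-x).\tag{8}$$

The two weight functions are

$$p_\sigma=L',\qquad q_\sigma=-\chi'/J.$$

They satisfy

$$\int p_\sigma=\int xq_\sigma=1,\qquad\int xp_\sigma=\int q_\sigma=0,\qquad|p_\sigma|+|q_\sigma|\le C\min(e^{-\sigma x},e^x),\tag{9}$$

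with $C$ locally bounded in $\sigma$.

**Lemma 3.1.** *The variables $\int Zp_\sigma$ and $\int Zq_\sigma$ are independent and centered normal, with variances $DJ$ and $D/J$.*

**Proof.** Interchanging the order of integration in (5) gives

$$\int Zp_\sigma=\sqrt D\Big\{\int(1-L)e^{\sigma x/2}dW_1+\int Le^{-x/2}dW_2\Big\},$$

$$\int Zq_\sigma=\frac{\sqrt D}J\Big\{\int\chi e^{\sigma x/2}dW_1-\int\chi e^{-x/2}dW_2\Big\}.$$

By (8), the first variance is $D\int\chi(-x)\,dx=DJ$ and the covariance is zero. The second variance is $DJ^{-2}\int\chi=D/J$. □

### 3.2. The estimator

Define a pilot slope, an index function and a window by

$$\tilde\sigma=\frac{b_{2\tilde N}-b_{\tilde N}}{a_{2\tilde N}-a_{\tilde N}},\qquad\tilde\jmath(x)=\Big\lceil\frac{\tilde\sigma\tilde Ne^x}{1+\tilde\sigma}\Big\rceil,\qquad\ell=\{\log\min(\tilde N,n/\tilde N)\}^{1/2}.$$

The estimator $\hat\theta=(\hat\mu,\hat\sigma)$ solves the two linear equations

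$$\int_{-\ell}^{\ell}\{b_{\tilde\jmath(x)}-\hat\mu-\hat\sigma a_{\tilde\jmath(x)}\}\,\phi(x)\,dx=0,\qquad\phi\in\{p_{\tilde\sigma},q_{\tilde\sigma}\}.\tag{10}$$

Set $\hat\theta=(0,1)$ if any of these quantities is undefined or either slope is not positive. The integrals are finite sums of increments of $L$ and $\chi$. The estimator uses only the ranks and needs no knowledge of $N$.

Put

$$\kappa=(1-\gamma)J=\frac{\pi\gamma(1-\gamma)}{\sin\pi\gamma}.$$

In the binormal model, write $A(\theta)=P(X>Y)=\bar\Phi(\mu/\sqrt{1+\sigma^2})$.

**Theorem 3.2.** *Assume (A) and $N\to\infty$. Then*

$$\sqrt N\Big(\log\frac{\nu(\hat\theta)}N,\ \log\frac{\hat\sigma}{\sigma_n}\Big)\Rightarrow\mathcal N\Big(0,\begin{pmatrix}\kappa&0\\0&1/\kappa\end{pmatrix}\Big),\qquad\frac{\sqrt N}z(\hat\mu-\mu_n)\Rightarrow\mathcal N\Big(0,\frac{\sigma^2}\kappa\Big).$$

*If $\Psi=\Phi$, then also*

$$\frac{\sqrt N}{z^2}\log\frac{A(\hat\theta)}{A(\theta_n)}\Rightarrow\mathcal N\Big(0,\frac{\sigma^2(1-\sigma^2)^2}{\kappa(1+\sigma^2)^4}\Big),$$

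*the limit being degenerate when $\sigma=1$.*

**Proof.** By Theorem 2.3(iii), $\tilde N/N\to1$ in probability. Hence $\tilde N=j(x_1)$ and $2\tilde N=j(x_1+\log2)$ for some $x_1=O_p(1)$. Theorem 2.3(ii) gives

$$\tilde\sigma-\sigma_n=\frac{Z_n(x_1+\log2)-Z_n(x_1)}{\sqrt N\,h(a_{2\tilde N}-a_{\tilde N})}=O_p(N^{-1/2}).$$

Consequently $\tilde\jmath(x)=j(x+\Delta)$ for all $x$, where $\Delta=o_p(1)$ does not depend on $x$. With probability tending to 1, $\ell+|\Delta|\le\ell_n$ for $\ell_n=2\{\log\min(N,n/N)\}^{1/2}$. Theorem 2.3 applies with this $\ell_n$, and $\ell\to\infty$ in probability.

Write $\hat\theta=\theta_n(\hat t/\sqrt N)$. After multiplication by $h\sqrt N$, equations (10) read

$$\hat t_1\int_{-\ell}^\ell\phi+\hat t_2\int_{-\ell}^\ell h(a_{j(x+\Delta)}+z)\,\phi(x)\,dx=\int_{-\ell}^\ell Z_n(x+\Delta)\,\phi(x)\,dx.$$

Take $\eta<\min(1,\sigma)/4$ and $\tilde\sigma\in(3\sigma/4,2\sigma)$. By (9) and Theorem 2.3(ii), all the integrands are bounded by $O_p(1)$ times a fixed integrable function. Thus the coefficient matrix tends in probability to the identity. By Theorem 2.3(i), the right sides converge jointly to $\int Zp_\sigma$ and $\int Zq_\sigma$. In particular, the estimator is well defined with probability tending to 1, and Lemma 3.1 gives

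$$\hat t\Rightarrow\mathcal N\big(0,\operatorname{diag}(DJ,\ D/J)\big).\tag{11}$$

By Lemma 2.1(iii), the first vector in the theorem equals $(-\gamma\hat t_1,\hat t_2/\sigma)+o_p(1)$. Its limiting variances are $\gamma^2DJ=\kappa$ and $D/(\sigma^2J)=1/\kappa$. Since $zh\to\infty$, we also have $\sqrt N(\hat\mu-\mu_n)/z=\hat t_2+o_p(1)$.

Finally let $\Psi=\Phi$ and $d(\theta)=\mu/\sqrt{1+\sigma^2}$. As $n\to\infty$ and $s\to0$, Lemma 2.1(i) gives

$$d(\theta_n(s))\sim\frac{z(1+\sigma)}{\sqrt{1+\sigma^2}},\qquad d(\theta_n(s))-d(\theta_n)=\frac{zs_2(1-\sigma)}{(1+\sigma^2)^{3/2}}+o(z|s|).$$

Since $(\log\bar\Phi)'(d)\sim-d$,

$$\log\frac{A(\theta_n(s))}{A(\theta_n)}=-\frac{1-\sigma^2}{(1+\sigma^2)^2}\,z^2s_2+o(z^2|s|).\tag{12}$$

The last assertion follows from (11). □

**Remark.** The constant $\kappa=\Gamma(1+\gamma)\Gamma(2-\gamma)$ is log-convex in $\gamma$ and symmetric about $1/2$, so $\pi/4\le\kappa<1$. By Theorem 2.3(iii), the model therefore reduces the asymptotic variance of the raw error count $\tilde N$ by at most 22 percent. Its main benefit lies in estimating the parts of the curve that the data do not reach.

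## 4. The information bound

We now allow arbitrary estimators, not only rank statistics. A single two-dimensional submodel gives all the lower bounds. For $s\in\mathbb R^2$, put

$$f_s(x)=\int_{-\infty}^x\Big\{\frac{s_1\chi(-y)}J+s_2L(y)\Big\}dy,\qquad g_s(x)=f_s(x)-s_1-s_2x.$$

Since $\int_{-\infty}^xL-x=\int_x^\infty(1-L)$, we also have

$$g_s(x)=-\int_x^\infty\Big\{\frac{s_1\chi(-y)}J-s_2(1-L(y))\Big\}dy.$$

Both functions are linear in $s$ and have derivatives bounded by $C|s|$. Moreover

$$\begin{aligned}|f_s|+|f_s'|&\le C|s|(1+|x|)\min(1,e^{\sigma x}),\\|g_s|+|g_s'|&\le C|s|(1+|x|)\min(1,e^{-x}).\end{aligned}\tag{13}$$

For a score $w$ with coordinate $x$, define $H_{n,s}(w)=w+f_s(x)/h$. For small $|s|$ this is an increasing diffeomorphism. Let $P_{n,s}$ be the law of the data under $(\theta_n(s),H_{n,s})$. Substitution in (1) gives

$$F(w)=\Psi\Big(c+\frac{\sigma_nx+f_s(x)}h\Big),\qquad G(w)=\Psi\Big(-z+\frac{x+g_s(x)/(\sigma_n+s_2)}h\Big).\tag{14}$$

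By (13), the change in $H$ cancels the change in $\theta$ over the bulk of both populations.

**Lemma 4.1.** *Assume (A).*

(i) *There are $\delta_0>0$ and $C$ such that $\|P_{n,s}-P_{n,0}\|_{\rm TV}\le C|s|\sqrt N$ for all large $n$ and all $|s|\le\delta_0$.*

(ii) *If $N\to\infty$, there are random vectors $\Delta_n$ such that, under $P_{n,0}$ and for each $t\in\mathbb R^2$,*

$$\log\frac{dP_{n,t/\sqrt N}}{dP_{n,0}}=t^\top\Delta_n-\tfrac12t^\top It+o_p(1),\qquad\Delta_n\Rightarrow\mathcal N(0,I),$$

*where $I=\operatorname{diag}(1/(DJ),\ J/D)$.*

**Proof.** Let $\rho_s$ be $m/N$ times the density of the coordinate of $X$, and let $\rho_s^*$ be $n/N$ times that of $Y$. With $\sigma'=\sigma_n+s_2$, (14) gives

$$\rho_s=\frac m{Nh}\,\psi\Big(c+\frac{\sigma_nx+f_s}h\Big)(\sigma_n+f_s'),\qquad\rho_s^*=\frac n{Nh}\,\psi\Big(-z+\frac{x+g_s/\sigma'}h\Big)\Big(1+\frac{g_s'}{\sigma'}\Big).$$

By (3) and Lemma 2.1, $m\psi(c)/(Nh)\to\gamma$, $n\psi(z)/(Nh)\to1-\gamma$ and $V'(c)/h\to1$. Convexity of $V$ gives

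$$\psi(c+y)\le\psi(c)e^{-V'(c)y},\qquad\psi(-z+y)\le\psi(z)e^{hy}.$$

Fix $\eta=\min(1,\sigma)/2$. For $\delta_0$ small, $|s|\le\delta_0$ and $n$ large, it follows that

$$\rho_s(x)\le Ce^{-\sigma x+\eta|x|},\qquad\rho_s^*(x)\le Ce^{x+\eta|x|}.\tag{15}$$

Monotonicity of $V'$ and Potter's bound give $|V'(y)|/h\le C(1+|y|/z)^{\beta+1}$ for all $y$. Hence, when $|\varepsilon t|\le\delta_0$,

$$|\partial_\varepsilon\log\rho_{\varepsilon t}|\le C(1+|x|)^{\beta+1}(|f_t|+|f_t'|).$$

The same bound holds for $\rho^*$ with $g_t$ in place of $f_t$. By (13) and (15), both $|\partial_\varepsilon\sqrt{\rho_{\varepsilon t}}|$ and $|\partial_\varepsilon\sqrt{\rho^*_{\varepsilon t}}|$ are at most $|t|$ times a fixed function in $L^2(\mathbb R)$.

The squared Hellinger distances for the $m+n$ observations therefore sum to

$$N\int(\sqrt{\rho_s}-\sqrt{\rho_0})^2+N\int(\sqrt{\rho_s^*}-\sqrt{\rho_0^*})^2\le CN|s|^2.$$

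This proves (i).

As $n\to\infty$ and $\varepsilon\to0$, we have pointwise $\rho_{\varepsilon t}\to\sigma u$, $\rho^*_{\varepsilon t}\to v$ and

$$\partial_\varepsilon\log\rho_{\varepsilon t}\to U_t=f_t'/\sigma-f_t,\qquad\partial_\varepsilon\log\rho^*_{\varepsilon t}\to U_t^*=(g_t'+g_t)/\sigma.$$

Dominated convergence gives, in $L^2(\mathbb R)$,

$$2\sqrt N\big(\sqrt{\rho_{t/\sqrt N}}-\sqrt{\rho_0}\big)\to U_t\sqrt{\sigma u},\qquad U_t\sqrt{\rho_0}\to U_t\sqrt{\sigma u}.\tag{16}$$

The same holds for $\rho^*$, with $U^*_t$ and $v$. Integrating by parts, with no boundary terms by (13), and then using (8), we obtain

$$\int U_t^2\,\sigma u+\int(U_t^*)^2v=\frac1D\int\{(f_t')^2e^{-\sigma x}+(g_t')^2e^x\}=\frac1D\Big(\frac{t_1^2}J+t_2^2J\Big)=t^\top It.$$

We finish with Le Cam's square-root expansion. Let $(1+\zeta_i)^2$ be the likelihood ratio of the $i$th observation, $1\le i\le m+n$. Then $E\zeta_i=-E\zeta_i^2/2$, and (16) gives $\sum E\zeta_i^2\to t^\top It/4$. The $\zeta_i$, viewed as functions of the coordinate, tend to zero pointwise. The same domination therefore gives Lindeberg's condition. Thus

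$$2\sum\log(1+\zeta_i)=2\sum(\zeta_i-E\zeta_i)-\tfrac12t^\top It+o_p(1),$$

and the first term on the right converges to $\mathcal N(0,t^\top It)$. By (16), that term differs by $o_p(1)$ from the centered sum of $N^{-1/2}U_t$ over the $X$'s and $N^{-1/2}U_t^*$ over the $Y$'s. This sum is linear in $t$ and defines $t^\top\Delta_n$. □

**Theorem 4.2.** *Assume (A) and $N\to\infty$. Put $\vartheta(\theta)=(\log\nu(\theta),\log\sigma)$. Let $\mathcal L\ge0$ be a bounded continuous loss function on $\mathbb R^2$ whose sublevel sets are convex and symmetric. For every sequence of estimators $T_n$,*

$$\sup_{\mathcal T}\ \liminf_{n\to\infty}\ \max_{t\in\mathcal T}\ E_{n,t/\sqrt N}\,\mathcal L\Big(\sqrt N\{T_n-\vartheta(\theta_n(t/\sqrt N))\}\Big)\ \ge\ E\mathcal L(\Xi),$$

*where $\mathcal T$ ranges over the finite subsets of $\mathbb R^2$ and $\Xi\sim\mathcal N(0,\operatorname{diag}(\kappa,1/\kappa))$. Equality holds for $T_n=\vartheta(\hat\theta)$. The corresponding statements hold for $\mu$ and, if $\Psi=\Phi$, for $\log A(\theta)$, with the normalizations and limits of Theorem 3.2.*

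**Proof.** We use the Hájek–Le Cam theorem [van der Vaart and Wellner (1996), Theorem 3.11.5]. Suppose that the expansion in Lemma 4.1(ii) holds and that the normalized change in the target converges to a linear function $\Lambda t$. The theorem then gives the displayed inequality with $\Xi\sim\mathcal N(0,\Lambda I^{-1}\Lambda^\top)$.

For $\vartheta$, Lemma 2.1(iii) gives $\Lambda t=(-\gamma t_1,t_2/\sigma)$. For $\mu$ we have $\Lambda t=t_2$, and for $\log A$ the map is given by (12). Since $I^{-1}$ is the covariance matrix in (11), the bounds are the limit laws of Theorem 3.2.

Each sequence $\theta_n(t/\sqrt N)$ satisfies (A), and its values of $N$ and $z$ are asymptotically equivalent to those of $\theta_n$. The law of $\hat\theta$ does not depend on $H$. Theorem 3.2, applied to these sequences, gives equality. □

We can now answer the question of Section 1. Fix $0<\sigma_-<\sigma_+<\infty$ and a sequence $0<\nu_n=o(n)$. Put

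$$\Theta_n=\{\theta:\ \sigma_-\le\sigma\le\sigma_+,\ \ \nu_n/2\le\nu(\theta)\le2\nu_n\}.$$

Call an estimator *uniformly consistent* if its error tends to zero in probability, uniformly over $\theta\in\Theta_n$ and over all $H$.

**Theorem 4.3.** *Let $\Psi=\Phi$ and $n/m\to\lambda\in(0,\infty)$. A uniformly consistent estimator exists*

(a) *for $\sigma$, or for $\log\nu(\theta)$, if and only if $\nu_n\to\infty$;*

(b) *for $\mu$, or for the ODC or ROC curve in the supremum norm, if and only if $\nu_n/\log n\to\infty$;*

(c) *for $\log(1-\mathrm{AUC})$ if and only if $\nu_n/(\log n)^2\to\infty$.*

*Whenever one exists, substitution of $\hat\theta$ provides one.*

**Proof.** Any sequence $\theta_n\in\Theta_n$ has $\mu_n\to\infty$, since otherwise (2) would be of order $n$ along a subsequence. Thus every subsequence has a further subsequence that satisfies (A), and along it $z^2\sim2\log(n/\nu_n)$.

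Let $k=0,1,2$ in cases (a), (b), (c), respectively. Considering $\nu_n\le\sqrt n$ and $\nu_n>\sqrt n$ separately shows that the stated condition is equivalent to $\nu_n/z^{2k}\to\infty$.

Replacing $\theta_n$ by $\theta_n(s)$ changes a value $\Phi(y)$ of the curves $FG^{-1}$ and $GF^{-1}$, respectively, into

$$\Phi\Big\{y+\frac{s_1}z+\frac{s_2(y-c)}{\sigma_n}\Big\}\qquad\text{and}\qquad\Phi\Big\{\frac{\sigma_ny-zs_2-s_1/z}{\sigma_n+s_2}\Big\}.\tag{17}$$

Both changes tend to zero uniformly in $y$ when $z|s|\to0$. Sufficiency now follows from (11), (17) and Theorem 3.2.

For necessity, fix $\sigma\in(\sigma_-,\sigma_+)$ with $\sigma\ne1$. By continuity, choose $\mu_n$ so that $\nu(\mu_n,\sigma)=\nu_n$. If the condition fails, then $\nu_n/z^{2k}$ is bounded along a subsequence. Take $s=(0,\delta z^{-k})$, except that for $\log\nu$ take $s=(\delta,0)$.

For a small fixed $\delta>0$, Lemma 2.1(iii) shows that $\theta_n(s)\in\Theta_n$ for large $n$. Lemma 4.1(i) gives $\|P_{n,s}-P_{n,0}\|_{\rm TV}\le1/2$ along the subsequence. Yet the values of the target under the two laws stay a positive distance apart. For $\sigma$ and $\mu$ this is immediate. For the other targets it follows from Lemma 2.1(iii), from (17) at $y=0$, and from (12). A uniformly consistent estimator would give a test between the two laws whose error probabilities both tend to zero, which is impossible. □

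**Remark 1** (Design). By Lemma 2.1(ii), replacing $(m,n)$ by $(am,bn)$ multiplies $N$ asymptotically by $\min_x(au+bv)=a^\gamma b^{1-\gamma}$. For a given total sample size, the bounds for $\sigma$ and $\mu$ are therefore smallest when $n/m=\sigma$.

**Remark 2** (Smoothness of $H$). For $k\ge1$, the $k$th derivative of $H_{n,t/\sqrt N}(w)-w$ is uniformly $O(h^{k-1}/\sqrt N)$. In the binormal model with $N\ge n^\varepsilon$ for some $\varepsilon>0$, all these derivatives tend to zero. Theorem 4.2 then remains valid even if finitely many derivatives of $H$ are known to be close to those of the identity.

**Remark 3** (Scope). The results are asymptotic and do not cover bounded $\mu$. The window $\ell$ was chosen to keep the proof short, and we have not studied finite-sample tuning. We also have not determined whether the maximum likelihood estimator attains the bound in this regime. As a rough comparison, $m=n=100$ and $(\mu,\sigma)=(2,1)$ give $N\approx31.7$, so the limiting variance bound for $\sigma$ is $4/(\pi N)\approx0.040$. Hsieh and Turnbull (1996, Table 1) report mean square errors of 0.034, 0.087 and 0.124 for their three adaptive grids, from finest to coarsest.
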